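# Robust Capacity Expansion of Two-Way Networks with Ellipsoidal Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to expand a two-way network with $n$ nodes and $m$ links when the supplies and demands of a single commodity range over an arbitrary ellipsoid, and the flow is chosen after they are observed. Suppose the existing network can carry every such demand with a fixed fraction of its capacity to spare. We construct $m^{O(\varepsilon^{-2}\log n)}$ scenarios that determine the worst case travel time of every expansion, up to $\varepsilon$ times the travel time of the saturated existing network. For polyhedral travel time uncertainty this gives an additive approximation scheme in quasi-polynomial time. The number of scenarios is nearly optimal, and under the Exponential Time Hypothesis (ETH) so is the running time. We also consider buying enough capacity to make all demands routable. For that problem, a capacity violation of $1+\varepsilon$ is achievable in quasi-polynomial time and $O(\log^{1/4}n)$ in polynomial time. Under ETH, some power of $\log n$ is unavoidable in polynomial time.

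## 1 Introduction

Capacity is installed years before the flows that use it are known, and forecast errors at different locations are rarely independent. The same event can create a surplus of vehicles in one district and a shortage in another. Such forecasts are usually summarized by a mean and a covariance matrix, that is, by a confidence ellipsoid. A planner would like to protect the network against the whole ellipsoid, while taking credit for the fact that flows can be rerouted once demand is revealed.

Ordóñez and Zhao (2004) formulate this as the robust capacity expansion problem (RCEP). They solve it for very general travel time uncertainty, provided each commodity has one source and one uncertain source-sink pair, varying in its own interval. The largest demand is then the worst one. Their examples show that the "more for less paradox" defeats this argument when there are several sources and sinks, and that correlated sinks do the same.

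Hardness results for polyhedral demand followed (Atamtürk and Zhang 2007, Chekuri et al. 2007), and Minoux (2012) proved hardness for two-stage linear programs with an ellipsoidal right hand side. A common remedy is to make the flow an affine function of the demand (Ben-Tal et al. 2004, Mudchanatongsuk et al. 2008). On two-way networks this loses a factor $O(\log n)$ in capacity, by the oblivious routing theorem of Räcke (2008). For multicommodity polyhedral demand, Al-Najjar et al. (2021) show that this factor is nearly optimal for polynomial algorithms under ETH. We know of no better published guarantee for general ellipsoids.

In this paper we determine, up to lower order terms in the exponent, the time needed to approximate (RCEP) for one commodity on a two-way network with ellipsoidal demand. The number of sources and sinks, the dimension of the ellipsoid and the correlations are unrestricted. Let $T$ be the worst case travel time of the existing network with all links saturated, and let $\ell$ be the input length.

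- If the existing network carries all demands with a fixed margin, then $m^{O(\varepsilon^{-2}\log n)}$ explicit scenarios give the worst case cost of every expansion to within $\varepsilon T$ (Theorem 2). With polyhedral travel time uncertainty and fixed $\varepsilon$, one linear program therefore solves (RCEP) to this accuracy in time $\exp(O(\log^2\ell))$.
- Under ETH the exponent 2 cannot be lowered, even on series-parallel networks (Theorem 1). Unconditionally, $\exp(\Omega((\log m/\log\log m)^2))$ scenarios can be necessary (Proposition 2).
- If the goal is only to make all demands routable within a budget, no assumption on the existing capacities is needed. We obtain a capacity violation of $1+\varepsilon$ in quasi-polynomial time and $O(\log^{1/4}n)$ in polynomial time (Theorem 3). Affine rules can lose $\Omega(\log^{1/2}n)$. Under ETH every polynomial algorithm loses some power of $\log n$.

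The rest of the introduction outlines the method. Section 2 formulates the problem and proves the lower bounds on time. Section 3 develops the algorithms. Section 4 analyzes two networks that show the limits of scenarios and of affine rules, and Section 5 concludes.

### 1.1 Scenarios and affine rules

A two-stage problem can be bounded from below by keeping finitely many scenarios, and from above by imposing an affine rule. We use an affine rule to *select* scenarios. A demand is routed optimally for a nearby scenario, and only the small difference is routed by the rule. The inefficiency of the rule then affects the number of scenarios, but not the quality of the solution. The simplest selection takes the worst scenario of the rule on each link. It was proposed as a bounding heuristic by Hadjiyiannis et al. (2011), and Theorem 3 derives the factor $O(\log^{1/4}n)$ from it.

Several tools are borrowed. Lemma 3 is the perceptron covering argument of Zhang (2002), and Theorem 3 uses Maurey's sampling method (Pisier 1981). The recursive network in Section 2.2, and the passage from congestion to linear cost, follow Al-Najjar et al. (2021). Their demands rely on polyhedral constraints that switch whole subnetworks off. An ellipsoid offers no such constraints, so we superpose one flow per level of the recursion and measure the collision value of a projection game (Dinur and Steurer 2014). Deriving quasi-polynomial lower bounds from nearly linear size games is the approach of Aaronson et al. (2014).

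## 2 The Robust Capacity Expansion Problem

Consider a connected network with $n\ge2$ nodes and $m\ge2$ two-way links. Orient the links arbitrarily, and let $N\in\Re^{n\times m}$ be the incidence matrix, so that $Nx$ is outflow minus inflow. A flow $x$ may have entries of either sign, and $|x|$ is taken entrywise. A capacity vector $w\ge0$ *routes* a demand vector $b$ if there is an $x$ with $Nx=b$ and $|x|\le w$. It routes a set if it routes every member.

The data are existing capacities $u\ge0$, unit expansion costs $d>0$, a budget $I\ge0$, a demand set $\mathcal U_b$, and a nonempty compact convex set $\mathcal U_c\subset\Re^m_+$ of travel times. Numerical data are rational. Define $\psi(x)=\max_{c\in\mathcal U_c}c^\top|x|$. This is a seminorm, and it is nondecreasing in $|x|$. Let

$$\Phi(y,b)=\min\{\psi(x)\mid Nx=b,\ |x|\le u+y\},\qquad \phi(y)=\sup_{b\in\mathcal U_b}\Phi(y,b).$$

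By the minimax theorem, $\Phi$ is unchanged if the flow may also depend on $c$; see Theorem 2 of Ordóñez and Zhao (2004). Their problem, for two-way links, is therefore

$$z_R=\min\{\phi(y)\mid d^\top y\le I,\ y\ge0\}.\tag{RCEP}$$

We measure errors against $T=\psi(u)$.

We also consider the *robust feasibility problem* (RFP): find $y\ge0$ with $d^\top y\le I$ such that $u+y$ routes $\mathcal U_b$. An *$\alpha$-approximation* either correctly reports that there is no such $y$, or returns $y\ge0$ with $d^\top y\le I$ such that $\alpha(u+y)$ routes $\mathcal U_b$. For $u=0$ this is the usual approximation of the cost of a robust network.

### 2.1 Ellipsoidal uncertainty sets

Throughout, $\|\cdot\|$ is the Euclidean norm and

$$\mathcal U_b=\{b^0+B\xi\mid \xi\in\Re^r,\ \|\xi\|\le1\},$$

where $b^0$ and each column of $B$ sum to zero. For a node set $S$, let $b^0(S)$ be the sum of the entries of $b^0$ indexed by $S$, and let $B(S)\in\Re^r$ be the sum of the corresponding rows of $B$. Let $w(\partial S)$ be the total capacity of the links with exactly one end in $S$.

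**Proposition 1** *A capacity vector $w$ routes $\mathcal U_b$ if and only if $|b^0(S)|+\|B(S)\|\le w(\partial S)$ for every $S$.*

**Proof:** By the max-flow min-cut theorem, $w$ routes a vector $b$ of sum zero if and only if $|b(S)|\le w(\partial S)$ for all $S$. Maximize the left side over $\xi$. ■

For (RCEP), but not for (RFP), we use the following condition.

**Assumption 1** *For a given margin $\beta\in[0,1)$, the vector $(1-\beta)u$ routes $\mathcal U_b$.*

With $\beta=0$ this is the standing assumption of Ordóñez and Zhao. It implies $0\le z_R\le T$.

### 2.2 Difficulty of solving (RCEP)

ETH implies that 3SAT formulas of size $\nu$ cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001).

**Theorem 1** *Assume ETH. The following hold for series-parallel networks.*

*(a) For no $\eta>0$ can $z_R=0$ be distinguished from $z_R\ge T/15$ in time $\exp(O((\log\ell)^{2-\eta}))$. This is so even if $I=0$, travel times are known, and Assumption 1 holds with $\beta=1/10$.*

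*(b) There are constants $C,\kappa_0>0$ with $C\kappa_0<1$ such that, for $0<\kappa\le\kappa_0$, (RFP) has no $(\log n)^\kappa$-approximation with running time $\exp(O((\log\ell)^{2-C\kappa}))$. This is so even if $u=0$.*

We first describe the networks. Let $Q$ and $\Sigma$ be finite sets, with $\Sigma$ ordered. For $q\in Q$ and $\sigma\in\Sigma$, let $a_{q\sigma}\in\Re^r_+$ have norm at most 1. For $f:Q\to\Sigma$ put

$$z_f=\frac1{|Q|}\sum_{q}a_{q,f(q)},\qquad \theta=\max_f\|z_f\|.$$

Let $G_0$ be a single link from $s$ to $t$. Obtain $G_{j+1}$ from $G_j$ by replacing each link $\omega$ with $|Q|$ parallel paths of $|\Sigma|$ links, oriented as $\omega$ was. Link $\sigma$ of path $q$ is named $(\omega,q,\sigma)$. The links of $G_h$ are thus words $e=(q_1,\sigma_1,\dots,q_h,\sigma_h)$. Define

$$w_e=|Q|^{-h},\qquad X_e=w_e\sum_{j=1}^h a_{q_j\sigma_j},\qquad B=NX,\qquad b^0=0,$$

where $X$ is the matrix with rows $X_e$. We write $\mathbf 1_v$ for the unit vector of node $v$.

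**Lemma 1** *The following hold in $G_h$.*

*(i) For each $f$ there is a set $S_f$ containing $s$ but not $t$, with $w(\partial S_f)=1$ and $B(S_f)=hz_f$. Both $S_f$ and its complement are connected.*

*(ii) The vector $(1+h\theta)w$ routes $\mathcal U_b$.*

*(iii) For each $b\in\mathcal U_b$ there is an $F$ with $|F|\le h\theta$ such that $(1+h\theta/\sqrt2)w$ routes $b+F(\mathbf 1_s-\mathbf 1_t)$.*

**Proof:** (i) Start with $\{s\}$ in $G_0$. When a link with both ends on the same side is replaced, put the new nodes on that side. When a link leaving the set is replaced, add the nodes of path $q$ that precede link $f(q)$. Both sides stay connected. The final cut consists of the $|Q|^h$ links with $\sigma_j=f(q_j)$ for all $j$, and all of them leave $S_f$. Their weights sum to 1 and their vectors $X_e$ sum to $hz_f$.

(ii) and (iii). Fix $\|\xi\|\le1$. Let $\theta^+$ and $\theta^-$ be the averages over $q$ of $\max_\sigma a_{q\sigma}^\top\xi$ and $\min_\sigma a_{q\sigma}^\top\xi$. They equal $z_f^\top\xi$ and $z_{f'}^\top\xi$ for some $f,f'$. Since $z_f^\top z_{f'}\ge0$, we have

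$$|\theta^\pm|\le\theta,\qquad 0\le\theta^+-\theta^-\le\sqrt2\,\theta.$$

For any $R\ge1+h\theta/\sqrt2$, each of the intervals

$$J_j=[-R-(h-j)\theta^-,\ R-(h-j)\theta^+],\qquad 0\le j\le h,$$

therefore has length at least 2. We claim that $Rw$ routes $B\xi+F(\mathbf 1_s-\mathbf 1_t)$ for every $F\in J_0$.

We assign a number $F(\omega)\in J_j$ to each link $\omega$ of $G_j$, starting with $F$ in $G_0$. Suppose $F(\omega)$ is assigned. For each $q$, the numbers $g$ with $g+a_{q\sigma}^\top\xi\in J_{j+1}$ for all $\sigma$ form an interval. It is nonempty because $|a_{q\sigma}^\top\xi|\le1$. The endpoints of these intervals, averaged over $q$, are the endpoints of $J_j$. Hence we can pick $g_{\omega q}$ in interval $q$ so that the $g_{\omega q}$ average to $F(\omega)$. Set $F(\omega,q,\sigma)=g_{\omega q}+a_{q\sigma}^\top\xi$.

In $G_h$ let $x_e=w_eF(e)$. Then $|x|\le Rw$, and telescoping gives

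$$x=X\xi+Fw+\sum_{\omega}\sum_q\,(g_{\omega q}-F(\omega))\,w^{\omega q}.$$

Here $\omega$ ranges over the links of $G_0,\dots,G_{h-1}$, and $w^{\omega q}$ is the restriction of $w$ to words beginning with $(\omega,q)$. The vector $w$ is a unit flow from $s$ to $t$. Each $w^{\omega q}$ is a flow between the ends of $\omega$, and its value does not depend on $q$. Each inner sum is therefore a circulation, which proves the claim.

For (ii) take $R=1+h\theta$ and $F=0$. For (iii) take $R=1+h\theta/\sqrt2$ and $F=-h(\theta^++\theta^-)/2$. ■

When $h\theta\le21$ we define an instance of (RCEP), called the *bypass instance*. The links of $G_h$ have capacities $18w$ and travel time 0. One further link joins $s$ and $t$, with capacity 30 and travel time 1. Thus $T=30$. By (iii), Assumption 1 holds with $\beta=1/10$, because $1+21/\sqrt2\le16.2$ and $21\le27$. By (ii) and (i),

$$h\theta\le2\ \Rightarrow\ \phi(0)=0,\qquad\qquad h\theta\ge20\ \Rightarrow\ \phi(0)\ge2.\tag{1}$$

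The vectors $a_{q\sigma}$ come from the following theorem of Moshkovitz and Raz (2010); see Moshkovitz (2015) for the regular form.

> There are constants $c_0,C_0>0$ with the following property. Given a 3SAT formula of size $\nu$ and an integer $2\le H\le\nu^{c_0}$, one can construct, in time polynomial in $\nu$ and $\exp(H^{C_0})$:
> - a bipartite graph with sides $Q,V$, regular on each side, with at most $\nu^{1+o(1)}H^{C_0}$ edges;
> - alphabets $\Sigma,\Sigma'$ of size at most $\exp(H^{C_0})$, and a map $\rho_e:\Sigma\to\Sigma'$ for each edge.
>
> Labelings $f:Q\to\Sigma$ and $g:V\to\Sigma'$ satisfy an edge $e=(q,v)$ if $\rho_e(f(q))=g(v)$. If the formula is satisfiable, some labelings satisfy every edge. Otherwise no labelings satisfy more than a fraction $H^{-2}$ of the edges.

**Proof of Theorem 1:** Index coordinates by $V\times\Sigma'$. Let $a_{q\sigma}$ be the average, over the edges $e=(q,v)$ at $q$, of the unit vectors with index $(v,\rho_e(\sigma))$. Given $f$, let $P_v(\tau)$ be the fraction of the edges $e=(q,v)$ at $v$ with $\rho_e(f(q))=\tau$. By regularity, $z_f$ has coordinates $P_v(\tau)/|V|$. Hence

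$$|V|\,\|z_f\|^2=\frac1{|V|}\sum_v\sum_\tau P_v(\tau)^2\le\frac1{|V|}\sum_v\max_\tau P_v(\tau).$$

The right side is the fraction of edges satisfied by $f$ and the best $g$. So $|V|\theta^2=1$ for a satisfiable formula, and $|V|\theta^2\le H^{-2}$ otherwise. With $h=\lceil H\sqrt{|V|}\rceil$ we get

$$H\le h\theta\le H+1\ \text{ if the formula is satisfiable},\qquad h\theta\le2\ \text{ if it is not}.\tag{2}$$

The network $G_h$ has $(|Q||\Sigma|)^h$ links. For an absolute constant $C_1$, the instance therefore has length and construction time at most $\exp(\nu^{1/2+o(1)}H^{C_1})$.

(a) Take $H=20$ and the bypass instance with $I=0$. By (1) and (2), $z_R=0$ for an unsatisfiable formula and $z_R\ge T/15$ for a satisfiable one. We may assume $\eta<1$. The supposed algorithm would decide 3SAT in time $\exp(\nu^{1-\eta/2+o(1)})$, contrary to ETH.

(b) Let $C=4C_1$, fix $\kappa_0<\min\{c_0,1/C\}$, and take $H=\lceil\nu^\kappa\rceil$. Then $\log\ell\le\nu^{1/2+C_1\kappa+o(1)}$. In particular $\alpha=(\log n)^\kappa$ satisfies $30\alpha<H$ for large $\nu$.

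We call the supposed algorithm $J=\lceil m\ln m\rceil$ times on $G_h$, with $u=0$ and $I=6$. Start with weights $W_e=1$. In each round put $p_e=W_e/\sum_{e'}W_{e'}$ and $d_e=(p_e+1/m)/w_e$. If the algorithm returns $y$, let $g_e$ be $y_e/(6mw_e)$ rounded up to a multiple of $1/m$, and multiply $W_e$ by $1+g_e$. The rounding keeps all inputs of polynomial length.

If the formula is unsatisfiable, then $3w$ routes $\mathcal U_b$ and costs 6. The algorithm therefore returns a vector in every round.

Conversely, suppose it returns a vector in every round. From $d^\top y\le6$ we get $0\le g_e\le1$ and $\sum_ep_eg_e\le2/m$. Summing $g_e$ over the rounds, the final weights satisfy

$$2^{\sum g_e}\le W_e\le m(1+2/m)^J\le \exp(3J/m).$$

Thus $\sum g_e\le5J/m$, and the average of the returned vectors is at most $30w$. By Proposition 1, $30\alpha w$ routes $\mathcal U_b$. Lemma 1(i) gives $h\theta\le30\alpha<H$, so the formula is unsatisfiable.

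This decides 3SAT in time $2^{o(\nu)}$, since $(1/2+C_1\kappa)(2-C\kappa)=1-4C_1^2\kappa^2<1$. ■

## 3 Solving (RCEP)

We begin with two auxiliary lemmas. We then treat (RCEP) under Assumption 1, (RFP) without it, and finally several commodities. Let $\Lambda=\lceil2\sqrt{\ln n}\rceil$.

### 3.1 Linear routing and covering

**Lemma 2** *Let $w\ge0$ satisfy $\|B(S)\|\le w(\partial S)$ for all $S$. Then there is a matrix $X\in\Re^{m\times r}$ with $NX=B$ whose rows satisfy $\|X_e\|\le\sqrt{2\ln n}\,w_e$.*

We use this lemma as a tool and claim no priority for it. The proof smooths by heat flow, as Ambrosio et al. (2019) do for random matching. It then uses entropy dissipation, as Gurel-Gurevich et al. (2026) do for electrical flows. Räcke's theorem would give the factor $O(\log n)$, and with it Theorems 2 and 3 with $\log^2n$ in place of $\log n$.

**Proof:** Delete the links with $w_e=0$ and treat each component separately. We may thus assume $w>0$.

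Fix a positive probability vector $\mu$ on the links. Put $\chi_e=w_e^2/\mu_e$ and $L=N\operatorname{diag}(\chi)N^\top$. The electrical flow $X=\operatorname{diag}(\chi)N^\top L^+B$ satisfies $NX=B$ and

$$\sum_e\mu_e\|X_e\|^2/w_e^2=\operatorname{tr}(B^\top L^+B).\tag{3}$$

We show that this quantity is at most $2\ln n$.

Let $\pi_v=\frac12\sum_{e\ni v}\mu_e$, which is a probability vector on the nodes, and let $\Pi=\operatorname{diag}(\pi)$. Define $p^v(\tau)=\exp(-\tau\Pi^{-1}L)\Pi^{-1}\mathbf 1_v$. For $\tau>0$ this vector is positive and has $\pi$-mean 1, and it tends to the all-ones vector as $\tau\to\infty$. Moreover,

$$\sum_v\pi_v\,p^v(\tau)p^v(\tau)^\top=\exp(-2\tau\Pi^{-1}L)\Pi^{-1}.$$

If $b$ has sum zero, then $g=\int_0^\infty\exp(-\tau\Pi^{-1}L)\Pi^{-1}b\,d\tau$ solves $Lg=b$. Applying this to the columns of $B$ gives

$$\operatorname{tr}(B^\top L^+B)=2\sum_v\pi_v\int_0^\infty\|B^\top p^v(\tau)\|^2\,d\tau.\tag{4}$$

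Write $p=p^v(\tau)$. Since $B^\top p=\int_0^\infty B(\{i:p_i>a\})\,da$, the hypothesis gives $\|B^\top p\|\le\sum_{e=ij}w_e|p_i-p_j|$. Also $\sum_{e=ij}\mu_e(p_i+p_j)/2=1$. The Cauchy–Schwarz inequality, followed by the inequality between the logarithmic and arithmetic means, yields

$$\|B^\top p\|^2\le\sum_{e=ij}\chi_e\frac{2(p_i-p_j)^2}{p_i+p_j}\le\sum_{e=ij}\chi_e(p_i-p_j)(\ln p_i-\ln p_j)=-\frac{d}{d\tau}\sum_i\pi_ip_i\ln p_i.$$

The last sum equals $\ln(1/\pi_v)$ at $\tau=0$ and tends to 0. Hence (4) is at most $2\sum_v\pi_v\ln(1/\pi_v)\le2\ln n$.

Finally, consider the set of $g\in\Re^m$ for which some solution of $NX=B$ has $\|X_e\|^2/w_e^2\le g_e$ for all $e$. This set is closed, convex and upward closed. Suppose it omits the constant vector $2\ln n$. Then for some probability vector $\mu$, the infimum of $\mu^\top g$ over the set exceeds $2\ln n$. Since $g\ge0$, this stays true after mixing $\mu$ with a small multiple of the uniform vector. That contradicts the bound on (3). ■

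**Lemma 3** *Let $a_1,\dots,a_M\in\Re^r$ be rational vectors of norm at most an integer $A\ge1$, and let $\varepsilon\in(0,1]$ be rational. There is a set $\Xi$ of at most $(2M+1)^{4A^2/\varepsilon^2}$ points of the unit ball such that every $\xi$ in the ball has a $\xi'\in\Xi$ with $|a_i^\top(\xi-\xi')|\le\varepsilon$ for all $i$. The set can be computed in time polynomial in this bound and the input length.*

**Proof:** Given $\xi$, start from $\zeta=0$. While some $a\in\{\pm a_i\}$ has $a^\top(\xi-\zeta)>\varepsilon/2$, add $\varepsilon a/(2A^2)$ to $\zeta$. Each step lowers $\|\xi-\zeta\|^2$ by at least $\varepsilon^2/(4A^2)$, so there are at most $4A^2/\varepsilon^2$ steps.

To build $\Xi$, list all sums $\zeta$ of at most that many vectors $\pm\varepsilon a_i/(2A^2)$. For each one, solve the convex quadratic program

$$\min\{\|\xi'\|^2\mid |a_i^\top(\xi'-\zeta)|\le\varepsilon/2\ \text{ for all } i\},$$

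and keep the solution if its norm is at most 1. Every $\xi$ in the ball is feasible for one of these programs. The solution of that program is kept, and it serves as $\xi'$. ■

### 3.2 Case of a feasible existing network

For a finite set $\mathcal S\subset\mathcal U_b$, let $\phi_{\mathcal S}(y)=\max_{b\in\mathcal S}\Phi(y,b)$. Clearly $\phi_{\mathcal S}\le\phi$.

**Theorem 2** *Let Assumption 1 hold, and let $\varepsilon\in(0,1]$ be rational.*

*(a) There is a set $\mathcal S\subset\mathcal U_b$ of $m^{O(\varepsilon^{-2}\log n)}$ scenarios such that $\phi(y+\varepsilon u)\le\phi_{\mathcal S}(y)+\varepsilon T$ for all $y\ge0$.*

*(b) If $\beta>0$, there is a set $\mathcal S\subset\mathcal U_b$ of $m^{O((\beta\varepsilon)^{-2}\log n)}$ scenarios such that*

$$\phi_{\mathcal S}(y)\le\phi(y)\le\phi_{\mathcal S}(y)+\varepsilon T\qquad\text{for all }y\ge0.$$

*Neither set depends on $\mathcal U_c$, $d$ or $I$. Each can be computed in time polynomial in $\ell$ and the stated bound on its size.*

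**Proof:** By Proposition 1, Lemma 2 applies with $w=u$. Since $\Lambda\ge\sqrt2\cdot\sqrt{2\ln n}$, the convex system $NX=B$, $\|X_e\|\le\Lambda u_e$ can be satisfied with slack at least $\Lambda u_e/4$ on every link with $u_e>0$. The ellipsoid method finds a rational solution in polynomial time.

Apply Lemma 3 to the vectors $X_e/u_e$ with $u_e>0$, using $A=\Lambda$ and an accuracy $\varepsilon'$. Put $\mathcal S=b^0+B\,\Xi$. For $b=b^0+B\xi$, let $b'=b^0+B\xi'$ be the scenario supplied by the lemma. The flow $x''=X(\xi-\xi')$ satisfies

$$Nx''=b-b',\qquad |x''|\le\varepsilon'u.$$

Let $x'$ attain $\Phi(y,b')$.

(a) Take $\varepsilon'=\varepsilon$. The flow $x'+x''$ routes $b$ within $u+y+\varepsilon u$. Its cost is at most $\phi_{\mathcal S}(y)+\varepsilon T$.

(b) Take $\varepsilon'=\beta\varepsilon$, and let $\hat x$ route $b$ within $(1-\beta)u$. The flow $x=(1-\varepsilon)(x'+x'')+\varepsilon\hat x$ satisfies $Nx=b$ and

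$$|x|\le(1-\varepsilon)|x'|+\beta\varepsilon u+\varepsilon(1-\beta)u=(1-\varepsilon)|x'|+\varepsilon u.$$

Hence $|x|\le u+y$ and $\psi(x)\le\phi_{\mathcal S}(y)+\varepsilon T$. ■

**Corollary 1** *Let Assumption 1 hold with $\beta>0$, let $\mathcal U_c=\{c\mid Mc\le g,\ c\ge0\}$, and take $\mathcal S$ from Theorem 2(b). Every optimal solution of the linear program*

$$\begin{array}{lll}\min&\gamma\\ \text{s.t.}&Nx^b=b,\quad -f^b\le x^b\le f^b\le u+y&b\in\mathcal S\\ &f^b\le M^\top\lambda^b,\quad g^\top\lambda^b\le\gamma,\quad\lambda^b\ge0\quad&b\in\mathcal S\\ &d^\top y\le I,\quad y\ge0\end{array}$$

*satisfies $\gamma\le z_R\le\phi(y)\le\gamma+\varepsilon T$.*

**Proof:** By duality, $\psi(f)=\min\{g^\top\lambda\mid M^\top\lambda\ge f,\ \lambda\ge0\}$ for $f\ge0$. The program therefore minimizes $\phi_{\mathcal S}$ over the budget set, and Theorem 2(b) applies. ■

For fixed $\beta$ and $\varepsilon$ this takes time $\exp(O(\log^2\ell))$. With $\varepsilon<1/15$ it makes the distinction in Theorem 1(a), so the two bounds concern the same problem. Theorem 2 holds for all $y$ at once. The same scenarios therefore serve when expansions must be chosen from a discrete menu, although the resulting program is then a mixed integer one.

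**Remark 1** *Unless NP has quasi-polynomial algorithms, no quasi-polynomial scheme achieves a relative error in Corollary 1, and none achieves its additive error on one-way networks.*

**Proof:** For a matrix $P$ with rows $p_i$, let $\lambda(P)=\max_{\|\xi\|\le1}\|P\xi\|_1$. It is NP-hard to distinguish $\lambda(P)\le1$ from $\lambda(P)\ge1.2$ (Briët et al. 2017). We may assume $\lambda(P)\le2$, because $\lambda(P)$ can be approximated within $\sqrt{\pi/2}$ (Nesterov 1998).

On a star with unit travel times, ample capacities and demand $p_i^\top\xi$ at leaf $i$, we have $z_R=\lambda(P)$. This proves the first statement.

For the second, let $s$ supply one unit and let $t$ demand it. For each $a\in\{\pm p_i\}$, add a one-way path $s\to v\to v'\to t$ with travel time 0 and ample capacity, where $v$ demands $a^\top\xi$ and $v'$ supplies it. At least $\max\{a^\top\xi,0\}$ units must enter this path. Add an arc $t\to s$ with capacity 2 and travel time 1, and let $I=0$. Then $\beta=1/2$ is a valid margin, $T=2$, and $z_R=\max\{\lambda(P)-1,0\}$. ■

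### 3.3 Case of an arbitrary existing network

Without Assumption 1, the linear rule depends on the unknown capacities. We therefore search for both together and generate scenarios as they are needed.

**Theorem 3** *For every integer $k\ge1$, (RFP) has an $\alpha$-approximation with running time $m^{O(k)}\operatorname{poly}(\ell)$, where*

$$\alpha=1+5\min\{D,\sqrt D\},\qquad D=2\Lambda/\sqrt k.$$

Taking $k=O(\varepsilon^{-2}\log n)$ gives $\alpha\le1+\varepsilon$, and $k=1$ gives $\alpha=O(\log^{1/4}n)$ in polynomial time. For $0<\kappa\le1/4$, the factor $O((\log n)^\kappa)$ takes time $\exp(O((\log\ell)^{2-4\kappa}))$. For small $\kappa$, Theorem 1(b) shows that under ETH this tradeoff is optimal up to the coefficient of $\kappa$.

**Proof:** Let $\eta=1/(2\Lambda k)$. Let $\Gamma$ be the set of points of the unit ball whose coordinates are multiples of $\eta/r$. For a nonzero rational vector $z$, obtain $[z]\in\Gamma$ by rounding the coordinates of $z/\|z\|$ toward zero. It is computable in polynomial time and lies within distance $\eta$ of $z/\|z\|$.

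Write $w=u+y$, and consider the polyhedron $\mathcal P$ of pairs $(y,X)$ satisfying

$$y\ge0,\qquad d^\top y\le I,\qquad NX=B,\tag{5}$$

$$X_e^\top\xi\le\Lambda w_e\qquad\text{for all links $e$ and all }\xi\in\Gamma,\tag{6}$$

$$|b^0(S)+B(S)^\top\xi|\le w(\partial S)\qquad\text{for all $S$ and all }\xi\in\Gamma.\tag{7}$$

If (RFP) has a solution, then $\mathcal P\ne\emptyset$ by Lemma 2. We test a candidate $(y,X)$ as follows.

1. Check (5).
2. For each $X_e\ne0$, check (6) at $\xi=[X_e]$. If all checks pass, then $\|X_e\|\le2\Lambda w_e$ for all $e$. Put $a_e=X_e/w_e$ for the links with $w_e>0$.
3. Check (7) at $\xi=0$, and at $\xi=\pm[Y]$ for every nonzero average $Y$ of $k$ vectors $\pm a_e$, with repetition allowed. Each $\xi$ requires one maximum flow computation.

A failed test produces a violated inequality of $\mathcal P$, and all these inequalities have encoding length polynomial in $\ell$ and $\log k$. Run the ellipsoid method for rational polyhedra (Grötschel et al. 1988), stopping if a candidate passes. Until that happens, the test behaves as an exact separation oracle. After polynomially many tests we therefore either know that $\mathcal P=\emptyset$ or hold a candidate that passes.

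It remains to verify the condition of Proposition 1 for $\alpha w$ at such a candidate. Fix $S$. Since $NX=B$, the vector $B(S)$ is a signed sum of the $X_e$ on the cut. If $B(S)=0$, the check at $\xi=0$ suffices. Otherwise $w(\partial S)>0$, and $z=B(S)/w(\partial S)$ is a convex combination of vectors $\pm a_e$. Put $R=\|z\|\le2\Lambda$ and $R_0=|b^0(S)|/w(\partial S)$.

Let $Y$ be the average of $k$ independent samples from this convex combination. Then

$$\mathbb E\,z^\top Y=R^2,\qquad \mathbb E\|Y\|\le\sqrt{R^2+4\Lambda^2/k}\le R+D.$$

So some outcome $Y\ne0$ has $z^\top Y/\|Y\|\ge R^2/(R+D)$. Rounding loses at most $\eta R\le1/k$. The checks at $\pm[Y]$ give

$$R_0+\frac{R^2}{R+D}\le1+\frac1k.\tag{8}$$

Adding $RD/(R+D)$ to both sides, we obtain $R_0+R\le1+1/k+\min\{R,D\}$.

If $D\le1$, this is at most $1+2D$, because $1/k\le D$. If $D>1$, then (8) gives $R^2\le2(R+D)$, so $R\le2+\sqrt{2D}$. Hence $R_0+R\le4+\sqrt{2D}\le1+5\sqrt D$. In both cases $R_0+R\le\alpha$. ■

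### 3.4 Multicommodity flow

Let $K$ commodities have demands $b^{0k}+B^k\xi$, driven by the same vector $\|\xi\|\le1$. Their flows share capacity, so that $\sum_k|x^k|\le u+y$, and their cost is $\psi(\sum_k|x^k|)$. All trips from one origin can be treated as a single commodity. Assumption 1 now refers to routing the commodities simultaneously.

**Corollary 2** *For $K$ commodities and $\beta>0$, Theorem 2(b) holds with $(Km)^{O(K^2(\beta\varepsilon)^{-2}\log n)}$ scenarios.*

**Proof:** The vector $u$ routes each commodity alone, so we can compute a matrix $X^k$ for each as before. Apply Lemma 3 to all vectors $X^k_e/u_e$ with accuracy $\beta\varepsilon/K$. The correcting flows then have total load at most $\beta\varepsilon u$. Combine the flows of each commodity as in Theorem 2(b). ■

The bound is quasi-polynomial when $K$ is at most a power of $\log n$.

## 4 Two Test Networks

We now examine the two classical methods separately. Neither example needs a complexity assumption.

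### 4.1 A series-parallel network

**Proposition 2** *There are arbitrarily large series-parallel instances, with known travel times and $\beta=1/10$, with the following property. Every $\mathcal S\subset\mathcal U_b$ such that $\phi(y)\le\phi_{\mathcal S}(y)+T/20$ for all $y\ge0$ has size $\exp(\Omega((\log m/\log\log m)^2))$.*

**Proof:** For an integer $p\ge2$, let $|Q|=p^2$, $\Sigma=\{1,2\}$ and $h=20p$. Let the $a_{q\sigma}$ be the $2p^2$ coordinate vectors. Then $h\|z_f\|=20$ for every $f$. Use the bypass instance, for which $\log m=\Theta(p\log p)$.

Let $y_f$ add ample capacity to the links of $G_h$ outside the cut of $S_f$, and nothing elsewhere. By Lemma 1(i), $\phi(y_f)\ge2>T/20$. Both sides of the cut are connected, so $\Phi(y_f,B\xi)=0$ whenever $|hz_f^\top\xi|\le18$. For every $f$, the set $\mathcal S$ must therefore contain some $B\xi$ with $\|\xi\|\le1$ and

$$\Big|\frac1p\sum_q\xi_{q,f(q)}\Big|>0.9.$$

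Fix $\xi$ and choose $f$ uniformly at random. The expression inside the absolute value has mean at most $1/\sqrt2$ in absolute value. It is a sum of independent terms whose squared ranges total at most $2/p^2$. By Hoeffding's inequality, the displayed event has probability at most $2\exp(-p^2/30)$. Hence $|\mathcal S|\ge\frac12\exp(p^2/30)$. ■

### 4.2 A street grid

The following classical computation, a discrete form of an example of Kislyakov (1975), shows that affine rules cannot match Theorem 3.

Take a $p\times p$ grid, and join its border to one outside node so that every grid node has four links. Give each of the $2p(p+1)$ links capacity $1/4$. Grid node $v$ supplies $\xi_v$, and the outside node absorbs the balance. A set $S$ of grid nodes that meets $i$ rows and $j$ columns has at least $2(i+j)\ge4\sqrt{|S|}$ boundary links. By Proposition 1, every demand with $\|\xi\|\le1$ can be routed.

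An affine rule $x^0+X\xi$ has $NX=B$, and its peak load on $e$ is at least $\|X_e\|$. By Thomson's principle, $\sum_e\|X_e\|^2$ is at least the trace of the inverse Dirichlet Laplacian of the grid. That Laplacian has eigenvalues $\lambda_{ij}\le\pi^2(i^2+j^2)/(p+1)^2$ for $1\le i,j\le p$. The trace is thus at least $(p+1)^2\ln p/(2\pi^2)$. Some link therefore carries at least $(2/\pi)\sqrt{\ln p}$ times its capacity.

## 5 Conclusions

Correlated demand makes the worst case of (RCEP) hard to locate. For one commodity on a two-way network with spare capacity, however, an ellipsoid of any dimension can be replaced by quasi-polynomially many scenarios, at an additive loss of $\varepsilon T$. The replacement holds for all expansions, budgets and travel time sets simultaneously. It cannot be made much smaller, and under ETH no other algorithm is much faster.

Two theoretical questions remain. Under ETH, the best factor for (RFP) in polynomial time lies between $(\log n)^{\kappa_0}$ and $O(\log^{1/4}n)$, and we do not know the exponent. We also do not know the best dependence on $K$ in Corollary 2. Finally, all our bounds concern worst case instances. Whether the scenario generation of Theorem 3 with small $k$ is accurate on real networks is a matter for computational study.
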